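# Predicting the Consensus Value of K-Topical Networks with Linear and Cubic Couplings Is PSPACE-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deplano, Franceschelli and Giua proved that smooth K-topical systems with an equilibrium always converge, and proposed them as a nonlinear extension of linear consensus dynamics. In the linear theory, convergence comes with an efficient formula for the limit. We show that this part of the theory does not extend, unless P = PSPACE.

We consider continuous-time networks on a fixed strongly connected digraph in which every agent has at most two neighbors, every coupling is $x_j-x_i$ or $(x_j-x_i)^3$, and every initial state is $\pm1$. These networks are nonexpansive and always reach consensus. We prove that deciding whether the consensus value is close to $1$ or close to $-1$, given that one of the two holds, is PSPACE-complete.

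No polynomial K-topical vector field vanishing at the origin is harder: its limits can be computed to $q$ bits in space polynomial in $q$, its degree and the input size. Moreover, if all couplings in the networks above are cubic, the decision problem drops to NP ∩ coNP.

## I. Introduction

The theory of linear consensus answers two questions. If the graph has a globally reachable node, the agents agree asymptotically, and they agree on $w^\top x(0)$, where $w$ is the normalized left null vector of the Laplacian [2].

Deplano, Franceschelli and Giua [1] addressed the first question for nonlinear flows $\varphi$ that are *monotone* and *plus-homogeneous*:
$$x\le y\Rightarrow\varphi(t,x)\le\varphi(t,y),\qquad \varphi(t,x+\alpha\mathbf 1)=\varphi(t,x)+\alpha\mathbf 1 .$$
They call such a system *K-topical* if it also has the type-K property, a strengthening of monotonicity that is automatic for $C^1$ vector fields. They prove that all its trajectories converge if an equilibrium exists, and they apply this to the heterogeneous protocols
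$$\dot x_i=\sum_{j\in\mathcal N_i}h_{ij}(x_j-x_i).\tag{1}$$
They conclude by proposing to develop other parts of linear consensus theory within this class.

This paper concerns the second question: on which value do the agents agree? A K-topical flow has no nontrivial periodic orbits and never amplifies a perturbation, so one might expect its limit to be easy to approximate. We show that approximating it is as hard as any problem solvable in polynomial space.

### A. Main contributions

Our first goal is a lower bound for protocol (1) with at most two neighbors per agent and $h_{ij}(s)\in\{s,s^3\}$. We call these *linear–cubic networks*.

- For strongly connected linear–cubic networks with initial states in $\{-1,1\}^n$, it is PSPACE-hard to distinguish a consensus value $\ge1-2^{-q}$ from one $\le-1+2^{-q}$, with $q$ given in unary (see Theorem 1). The same holds in discrete time with step size $1/32$ (see Corollary 2).

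The instances have no weights and no switching, and their answer is insensitive to perturbations of the initial state. They do, however, converge extremely slowly.

Our second goal is to determine the extent of this obstruction.

- The limit of a continuous-time K-topical system with a rational polynomial vector field vanishing at the origin can be approximated in polynomial space, with degree and precision given in unary (see Theorem 2). The lower bound is therefore tight (see Corollary 1).
- If all couplings of a linear–cubic network are cubic, the problem with a constant gap is in NP ∩ coNP (see Theorem 3). If all are linear, it is in P. Thus both kinds of coupling are needed for hardness, unless NP = PSPACE.

The difficulty in the lower bound is that a nonexpansive flow cannot restore a degraded logic level, although the simulation must last exponentially many steps. We let each agent that stores a bit evaluate a private circuit on differences of states, at a tiny amplitude, and use the result only to set its own speed. A chain of cubic couplings makes each step far faster than the next, so a step is almost complete before its inputs start to decay.

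### B. Literature review

The type-K property is due to Jiang [3]. Convergence of monotone plus-homogeneous systems was studied by Angeli and Sontag [4] and by Hu and Jiang [5] before [1], and further in [7], [8]. Lins [7] obtains linear rates for piecewise affine maps and for a class of analytic convex maps. That networks such as ours reach consensus is well known [6]. Cortés [9] designs protocols that converge to a prescribed function of the initial state. We are not aware of an earlier hardness result for approximating the limit of a K-topical system.

The closest lower bound is that of Chistikov, Lisowski, Paterson and Turrini [10]: deciding convergence of synchronous majority dynamics is PSPACE-complete. Like them, we use dual-rail encoding and a reference pair of agents to turn majority gates into AND and OR gates. Their dynamics is Boolean and their reduction relies on periodic orbits, which the type-K property excludes.

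Šíma and Orponen [11] simulate discrete computations in convergent continuous-time Hopfield networks. Those networks restore logic levels through amplification and are not nonexpansive. Balaji et al. [12] prove EXPTIME-completeness for value iteration, which iterates a topical map. Their question is an exact comparison at a finite horizon, whereas ours concerns the limit and has a constant gap. That the equilibrium selected by a given procedure can be PSPACE-hard to find is known in game theory [13].

Our upper bounds use the implicit Euler estimate of nonlinear semigroup theory [14], [15] and decision procedures for the real numbers [16], [17].

### C. Structure of the paper

Section II fixes the notation. Section III proves the lower bound and Section IV the upper bounds. Section V gives two applications, and Section VI concludes.

## II. Notation and preliminaries

Vector inequalities are componentwise, $\max x$ and $\min x$ denote the largest and smallest component of $x$, and $\|\cdot\|$ is the sup-norm. Superscripts on the maps $G$, $\psi$, $\chi$ and $J_h$ denote iteration.

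### A. K-topical systems

We consider $\dot x=f(x)$ on $\mathbb R^n$ under the following standing assumption.

**Assumption 1.** The field $f$ is $C^1$, $\partial f_i/\partial x_j\ge0$ for $i\ne j$, $f(x+\alpha\mathbf 1)=f(x)$ for all $\alpha\in\mathbb R$, and $f(\mathbf 0)=\mathbf 0$.

Comparing $x$ with $y+\max(x-y)\mathbf 1$ gives
$$x_i-y_i=\max(x-y)\ \Rightarrow\ f_i(x)\le f_i(y).\tag{2}$$
The flow is K-topical [1], and hence
$$\max\big(\varphi(t,x)-\varphi(t,y)\big)\le\max(x-y),\qquad t\ge0.\tag{3}$$
In particular, it is nonexpansive, and every component of $\varphi(t,\xi)$ stays in $[\min\xi,\max\xi]$.

Applying (3) to two points of one trajectory shows that $\max(x(t+r)-x(t))$ is nonincreasing in $t$ for each $r\ge0$. Thus $\max\dot x(t)$ is nonincreasing. Since $-f(-x)$ also satisfies Assumption 1, $\min\dot x(t)$ is nondecreasing.

By [1, Theorem 1], the trajectory starting at $\xi$ converges to an equilibrium $x_\xi$. This also follows from Lemma 9 below and nonexpansiveness.

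### B. Linear–cubic networks

**Definition 1.** A *linear–cubic network* is a system (1) in which $|\mathcal N_i|\le2$, each $h_{ij}(s)$ is $s$ or $s^3$, and the graph with edges $(i,j)$, $j\in\mathcal N_i$, has a globally reachable node.

Such a network satisfies Assumption 1.

**Lemma 1.** *In a linear–cubic network, $x_\xi=c(\xi)\mathbf 1$ for a scalar $c(\xi)$, the consensus value. The function $c$ is odd and constant along trajectories, $c(\alpha\mathbf 1)=\alpha$, and $c(x)-c(y)\le\max(x-y)$.*

*Proof.* At an equilibrium, all neighbors of an agent with maximal state have maximal state. The globally reachable node therefore has maximal state, and likewise minimal state. The other claims follow from (3) and the oddness of $f$. ∎

### C. Computational conventions

Polynomials are given as lists of monomials, with rational coefficients in binary and exponents in unary. The precision $q\ge1$ is given in unary.

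**Definition 2.** CONSENSUS SIGN is the following promise problem. Given a linear–cubic network and $\xi\in\{-1,1\}^n$ with $|c(\xi)|\ge1/2$, decide whether $c(\xi)>0$.

Complexity classes refer to their promise versions. We use two published results.

- **(R1)** The truth of an existential sentence over the reals, built from polynomial equations and inequalities with integer coefficients, is decidable in polynomial space [16].
- **(R2)** Consider a formula over the reals with one free variable and two quantifier blocks of $n$ variables each. If its polynomials have degree at most $D\ge2$ and integer coefficients of at most $\beta$ bits, it is equivalent to a quantifier-free formula with integer coefficients of at most $\beta D^{O(n^2)}$ bits [17, Theorem 14.16].

## III. Hardness of the consensus value

We state the main result now and prove it at the end of the section.

**Theorem 1 (Hardness).** *Fix a language in PSPACE. Given an input word and $q$, one can construct in polynomial time a strongly connected linear–cubic network and a state $\xi\in\{-1,1\}^n$ such that $c(\xi)\ge1-2^{-q}$ if the word is in the language, and $c(\xi)\le-1+2^{-q}$ otherwise.*

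### A. From the dynamics to static inequalities

The next lemma says that if no agent is falling fast, then the network soon reaches a state where no agent is rising fast. Together with Lemma 1, it is all we need to know about the dynamics.

**Lemma 2.** *Let $y\in[-1,1]^n$, $\epsilon>0$, $0<\eta\le1$ and $f(y)\ge-\epsilon\mathbf 1$. Then the trajectory starting at $y$ contains a point $p$ with*
$$p\ge y-\eta\mathbf 1,\qquad f(p)\le(3n\epsilon/\eta)\mathbf 1 .$$

*Proof.* Since $\min\dot x$ is nondecreasing, $\dot x_i+\epsilon\ge0$ for all $i$ and all times. Hence $x(t)\ge y-\eta\mathbf 1$ on $[0,\eta/\epsilon]$. The integral of $\sum_i(\dot x_i+\epsilon)$ over this interval is at most $2n+n\eta\le3n$. At some time in the interval, this sum of nonnegative terms is therefore at most $3n\epsilon/\eta$. ∎

A *gate* is a group of agents attached to two input agents, whose states we call $a$ and $b$. One of its agents, with state $z$, is its output. We use two kinds.

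- The *mean gate* is the single agent $\dot z=(a-z)+(b-z)$.
- The *$k$-gate*, for $k\ge0$, has $k+1$ agents. With $w_0=a$,
$$\dot w_l=(w_{l-1}-w_l)+(z-w_l)\quad(1\le l\le k),\qquad \dot z=(w_k-z)+(b-z)^3 .$$

For fixed inputs, each gate has a unique *rest state* at which its derivatives vanish. It is $z=(a+b)/2$ for the mean gate. For the $k$-gate it is given by
$$w_l=z+2^{-l}(a-z),\qquad 2^{-k}(a-z)+(b-z)^3=0.\tag{4}$$
All rest values are monotone and plus-homogeneous in $(a,b)$, and lie between $a$ and $b$. If both inputs are the same agent, we omit the gate and use that agent as the output.

**Definition 3.** A *register network* is a linear–cubic network consisting of a nonempty set $\mathcal R$ of agents, called registers, and an ordered list of gates. Each gate input is a register or the output of an earlier gate. Each register has one coupling, which is linear and leads to a gate output.

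For $x\in\mathbb R^{\mathcal R}$, let $\hat x$ be the state with registers at $x$ and all gates at rest. The *reduced field* $F(x)$ is the register part of $f(\hat x)$. We put $C(x)=c(\hat x)$. The function $C$ is monotone and $C(\alpha\mathbf 1)=\alpha$.

**Lemma 3.** *Consider a register network with $n$ agents. Let $0<\eta\le1$, $\Lambda=16^n/\eta$ and $0<\Lambda\epsilon\le\eta$. Suppose that $y\in[-1,1]^n$ has register part $x$ and that $f(y)\ge-\epsilon\mathbf 1$. Then there is $x'\in[-1,1]^{\mathcal R}$ with*
$$x'\ge x-\eta\mathbf 1,\qquad F(x')\le\Lambda\epsilon\mathbf 1,\qquad c(y)\ge C(x')-\eta .$$

*Proof.* Take $p$ from Lemma 2, let $x'$ be its register part, and put $v=3n\epsilon/\eta$. Then $x'\ge x-\eta\mathbf 1$ and $f(p)\le v\mathbf 1$.

Consider a $k$-gate in the state $p$. The inequalities for the agents $w_l$ give $w_l-z\ge(w_{l-1}-z-v)/2$, so
$$w_l-z\ge2^{-l}(a-z)-v.$$
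The inequality for the output then gives $2^{-k}(a-z)+(b-z)^3\le2v$. The left side has slope at most $-2^{-k}$ in $z$. Hence $z$ is at most $2^{k+1}v$ below its rest value for the inputs $a,b$, and each $w_l$ is at most $(2^{k+1}+1)v$ below its own. For a mean gate the deficit is at most $v/2$. In both cases, a gate with $g$ agents has deficit at most $3^gv$.

Since rest values are monotone and plus-homogeneous, deficits at most add along the list of gates. The gates contain at most $n-1$ agents in total, so
$$p\ge\widehat{x'}-3^{n-1}v\mathbf 1 .$$
Each register has a single linear coupling, and therefore $F(x')\le(1+3^{n-1})v\mathbf 1\le\Lambda\epsilon\mathbf 1$. Finally, Lemma 1 gives $c(y)=c(p)\ge C(x')-3^{n-1}v\ge C(x')-\eta$. ∎

### B. Functions computed by gates

Let $\psi$ be the inverse of $u\mapsto(u+u^3)/2$, and let $\chi$ be the inverse of $u\mapsto u+u^{1/3}$. Both are odd and increasing. Iterates of $\psi$ approximate the sign function, while iterates of $\chi$ magnify ratios.

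**Lemma 4.** *(a) For $\alpha>0$ and $L\ge0$, $|\psi^L(\alpha)-1|\le2^{-L}\max\{\alpha,1/\alpha\}$.*

*(b) For $0<\alpha\le\alpha'\le1$, we have $0<\chi(\alpha)\le\alpha^3$ and $\chi(\alpha')/\chi(\alpha)\ge(\alpha'/\alpha)^{3/2}$.*

*Proof.* (a) With $u=\psi(\alpha)$, we have $\alpha-1=(u-1)(u^2+u+2)/2$. If $\alpha\ge1$, this gives $0\le u-1\le(\alpha-1)/2$. If $\alpha<1$, then $0<u<1$ and
$$\frac1\alpha-1=\Big(\frac1u-1\Big)\frac{u^2+u+2}{1+u^2}\ge2\Big(\frac1u-1\Big).$$
Iterate these inequalities and use $1-u\le1/u-1$.

(b) With $u=\chi(\alpha)\in(0,1]$, we have $u^{1/3}\le\alpha$ and
$$\frac{d\log\alpha}{d\log u}=\frac{u+u^{1/3}/3}{u+u^{1/3}}\le\frac23 .\qquad∎$$

A *program* is a sequence of functions of $d\in\mathbb R^{\mathcal R}$, each obtained from coordinates $d_r$ or earlier functions by one of the operations $S+S'$, $S/2$ and $\psi(S)$. Every function computed by a program is odd and nondecreasing.

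**Lemma 5.** *Let $u$ be computed by a program of length at most $P$, let $i$ be a register, and let $M\ge1$. One can construct, in time polynomial in $P$ and $M$, a list of gates whose last output has rest value*
$$x_i+\chi^M\big(2^{-P}u(x-x_i\mathbf 1)\big).$$
*The list consists of $O(P^2)$ agents that do not depend on $M$, followed by $M$ further agents.*

*Proof.* Say that an agent *realizes $S$ at scale $\lambda$* if its rest value is $x_i+\lambda S(x-x_i\mathbf 1)$. Register $r$ realizes $d_r$ at scale $1$. Taking the mean of an agent and register $i$ halves the scale.

We realize the $l$-th function of the program at scale $2^{-l}$. First bring its operands to scale $\lambda=2^{1-l}$, using $O(l)$ mean gates. For $S+S'$, use one more mean gate. For $S/2$, halve the scale twice.

For $\psi(S)$, use the $2l$-gate whose input $a$ realizes $S$ and whose input $b$ is register $i$. Writing $z=x_i+\lambda\zeta/2$, equation (4) becomes
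$$\frac{\lambda^2}{4}\Big(\lambda S-\frac{\lambda\zeta}2\Big)=\frac{\lambda^3\zeta^3}8,$$
that is, $\zeta=\psi(S)$.

Finally, bring $u$ to scale $2^{-P}$ and append $M$ successive $0$-gates. Each has register $i$ as input $a$ and the previous output as input $b$. For these gates, (4) reads $z-x_i=\chi(b-x_i)$. ∎

We say that the gates of Lemma 5 *serve* register $i$.

### C. The network

**The computation.** Encode the configurations of a polynomial-space machine as binary words, with an acceptance flag as first bit. Let halting configurations be fixed, and append a countdown. From the input word we then obtain, in polynomial time, a Boolean circuit $G:\{0,1\}^m\to\{0,1\}^m$, a word $s_0$ and an integer $2\le B<m$ with the following properties. Put $s_k=G^k(s_0)$ and $T=2^B-1$, and let $\tau(s)$ be the integer written in the last $B$ bits of $s$. Then
$$\tau(s_k)=\max\{T-k,0\}\qquad(k\ge0),$$
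and the input is accepted if and only if the first bit of $s_{T-1}$ is $1$.

Set
$$Q=q+B+3,\quad \eta=2^{-Q},\quad \rho=2^{-B-3}\eta,\quad L=3Q+B+3,\quad \sigma=\psi^L .$$
Since $2^{-L}=\rho\eta^2$, Lemma 4(a) gives
$$|\sigma|\le1+\rho\ \text{ on }[-4,4],\qquad \sigma\ge1-\rho\ \text{ on }[\eta^2,4].\tag{5}$$

**Registers.** A *literal* $\ell$ asserts that a given bit of a word has a given value, and $\bar\ell$ is its negation. The registers are two *anchors* $\top,\bot$ and $6m$ *rails* $(j,\ell)$, where $j\in\mathbb Z_3$ is the *bank* of the rail. Bank indices are always read modulo $3$. The involution $r\mapsto\bar r$ exchanges $(j,\ell)$ with $(j,\bar\ell)$ and $\top$ with $\bot$.

Let $[s]_j$ be the set of rails $(j,\ell)$ with $\ell$ true in $s$. In a state $x$, bank $j$ *holds $s$ at level $H$* if $x_r\ge H$ for all $r\in[s]_j$. The word $s_k$ will be written into bank $k$.

**Boolean circuits.** For $\nu\in\{1,2\}$, let
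$$\pi_{\ell,\nu}(s)=\begin{cases}\tau(G^\nu(s))&\text{if $\ell$ is true in }G^\nu(s),\\ 0&\text{otherwise.}\end{cases}$$
By De Morgan's laws, each of the $B$ bits of $\pi_{\ell,\nu}(s)$ is computed from the truth values of the literals by an AND/OR circuit of fan-in two, constructible in polynomial time.

For a rail $i=(j,\ell)$ and $0\le b<B$, let $\Gamma_{i,b}$ be the AND of two such circuits: the one for bit $b$ of $\pi_{\ell,1}$, reading bank $j-1$, and the one for bit $b$ of $\pi_{\ell,2}$, reading bank $j-2$. For a set $A$ of rails regarded as the true inputs, put
$$U_i(A)=\sum_{b<B}2^b\,\Gamma_{i,b}(A).$$
Since the circuits are monotone,
$$A\supseteq[s]_{j-2}\cup[G(s)]_{j-1}\ \Rightarrow\ U_i(A)\ge\pi_{\ell,2}(s),\tag{6}$$
$$A\cap(\text{bank }j-\nu)\subseteq[s]_{j-\nu}\ \Rightarrow\ U_i(A)\le\pi_{\ell,\nu}(s).\tag{7}$$
Property (7) needs only one of the two banks to be in a meaningful state. It will protect stored words while the third bank is being overwritten.

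**Analog circuits.** We turn $\Gamma_{i,b}$ into a function $\gamma_{i,b}(d)$ by the substitutions
$$\text{input }r\mapsto\sigma(d_r+\eta d_\bot),$$
$$S\wedge S'\mapsto\sigma\big(S+S'+\sigma(d_\bot)\big),\qquad S\vee S'\mapsto\sigma\big(S+S'+\sigma(d_\top)\big).$$
Let $V_i=\sum_{b<B}2^{b+2}\gamma_{i,b}$, and define $\bar d$ by $\bar d_r=d_{\bar r}$. Given an *output rail* $o$ in bank $T-1$, define
$$u_i(d)=\begin{cases}d_o+V_i(d)+V_{\bar i}(\bar d)&\text{if $i$ is a rail,}\\ d_o&\text{if $i$ is an anchor.}\end{cases}\tag{8}$$
We write $u_i[x]=u_i(x-x_i\mathbf 1)$.

**Lemma 6.** *Let $x\in[-1,1]^{\mathcal R}$. Then $|u_i[x]|\le2^{B+3}$ for every register $i$. If $i=(j,\ell)$ is a rail and $x_\top\ge x_i+\eta$, then*
$$u_i[x]\ge x_o-x_i-\eta+8U^+-8U^-\tag{9}$$
*for nonnegative integers $U^+,U^-$ with the following properties.*

*(a) If banks $j-2$ and $j-1$ hold $s$ and $G(s)$, respectively, at level $x_i+3\eta$, then $U^+\ge\pi_{\ell,2}(s)$.*

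*(b) If bank $j-\nu$ holds $s$ at level $x_i$, where $\nu\in\{1,2\}$, then $U^-\le\pi_{\bar\ell,\nu}(s)$.*

*Proof.* Let $d\in[-2,2]^{\mathcal R}$. By (5) and induction, all arguments of $\sigma$ lie in $[-4,4]$, and all its values have modulus at most $1+\rho$. Since $4T\rho\le\eta/2$, we get $|u_i(d)|\le8T+3\le2^{B+3}$.

Suppose that $d_\top\ge\eta$, and evaluate the Boolean circuits on the rails with $d_r\ge3\eta$. We claim that every true node has analog value at least $1-\rho$. At a true input, the argument of $\sigma$ is at least $3\eta-2\eta=\eta$. At a true gate, two of the three summands are at least $1-\rho$, so the argument is at least $1-3\rho\ge\eta^2$. The claim follows by induction, and gives
$$V_i(d)\ge8U_i(\{r:d_r\ge3\eta\})-4T-\eta/2.\tag{10}$$

Suppose instead that $d_\bot\le-\eta$, and evaluate the circuits on the rails with $d_r>0$. At a false input, the argument is at most $-\eta^2$. At a false gate, by induction, two summands are at most $-1+\rho$. So every false node has value at most $-1+\rho$, and
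$$V_i(d)\le8U_i(\{r:d_r>0\})-4T+\eta/2.\tag{11}$$

Now take $d=x-x_i\mathbf 1$, so that $d_\top\ge\eta$ and $(-\bar d)_\bot\le-\eta$. Apply (10) to $V_i(d)$, and apply (11) to $V_{\bar i}(-\bar d)=-V_{\bar i}(\bar d)$. This gives (9) with
$$U^+=U_i(\{r:x_r\ge x_i+3\eta\}),\qquad U^-=U_{\bar i}(\{r:x_{\bar r}<x_i\}).$$
Statement (a) is (6). For (b), a rail $r$ of bank $j-\nu$ outside $[s]_{j-\nu}$ has $\bar r\in[s]_{j-\nu}$, hence $x_{\bar r}\ge x_i$. Thus (7) applies. ∎

**Assembly.** Each $u_i$ has a program of polynomial length. Choose a common polynomial bound $P\ge B+4$. Give every register its own gates from Lemma 5, and couple it linearly to the last output.

Every gate agent has a path to a register. Every register has a path to $o$, because of the term $d_o$ in (8). We thus obtain a register network with reduced field
$$F_i(x)=\Phi(u_i[x]),\qquad \Phi(u)=\chi^M(2^{-P}u).\tag{12}$$
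It has $n=n_0+(6m+2)M$ agents, where $n_0$ is polynomially bounded and independent of $M$. Choose the least $M$ with
$$(3/2)^M>2^{B+2}(4n+2Q).\tag{13}$$
The right side is affine in $M$, so $M=O(B+\log(n_0+Q))$, and the whole construction takes polynomial time.

**Lemma 7.** *Let $\Lambda=16^n/\eta$. Then $\Lambda\Phi(2^{B+3})\le\eta$. Moreover, $\Lambda\Phi(u)<\Phi(u')$ whenever $u>0$ and $(1+2^{-B-2})u\le u'\le2^{B+3}$.*

*Proof.* By (13), the number $\Theta=(3/2)^M2^{-B-2}$ exceeds $4n+2Q=\log_2(\Lambda/\eta)$. Since $2^{B+3-P}\le1/2$, Lemma 4(b) gives
$$\Phi(2^{B+3})\le2^{-3^M}\le2^{-\Theta},\qquad \frac{\Phi(u')}{\Phi(u)}\ge(1+2^{-B-2})^{(3/2)^M}\ge2^\Theta .\qquad∎$$

### D. The simulation

**Lemma 8.** *Suppose that $o\in[s_{T-1}]_{T-1}$. Let $\xi\in\{-1,1\}^n$ equal $1$ on $[s_0]_0\cup[s_1]_1\cup\{\top\}$, and let each gate agent start at the value of the register it serves. Then $c(\xi)\ge1-2^{-q}$.*

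*Proof.* For $2\le k\le T$, put $H_k=1-4k\eta$ and define $x^k\in[-1,1]^{\mathcal R}$ by
$$x^k_r=\begin{cases}H_k&r\in[s_{k-2}]_{k-2}\cup[s_{k-1}]_{k-1},\\ H_k+\eta&r=\top,\\ -1&\text{otherwise.}\end{cases}$$
We apply Lemma 3 repeatedly with $0<\epsilon\le\Phi(2^{B+3})$, as Lemma 7 permits.

*Step 1: initialization.* Let $y$ have the same registers as $\xi$. Put the gates serving register $i$ in the rest state they would have if $i$ were at $\xi_i$ and all other registers were at $-1$. These values lie in $[-1,\xi_i]$, so $y\le\xi$.

The actual registers are at least as high as these fictitious ones. Hence every gate agent has nonnegative derivative at $y$. By Lemmas 5 and 6, every register has derivative at least $-\Phi(2^{B+3})$. The vector $x'$ supplied by Lemma 3 satisfies $x'\ge x^2$, so
$$c(\xi)\ge c(y)\ge C(x^2)-\eta.\tag{14}$$

*Step 2: stored words decay slowly.* Let $2\le k\le T$. If $x^k_i=-1$, then $u_i[x^k]\ge0$, because $u_i$ is odd and nondecreasing. We claim that every other register satisfies
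$$u_i[x^k]\ge x^k_o-H_k-\eta-8\tau(s_{k+1}).\tag{15}$$
For $i=\top$, this follows from (8). For the rails we use Lemma 6(b).

- If $i=(k-1,\ell)\in[s_{k-1}]_{k-1}$, then bank $k-2$ holds $s_{k-2}$ at level $H_k$. Thus $U^-\le\pi_{\bar\ell,1}(s_{k-2})=0$.
- If $i=(k-2,\ell)\in[s_{k-2}]_{k-2}$, then bank $k-4\equiv k-1$ holds $s_{k-1}$ at level $H_k$. Thus $U^-\le\pi_{\bar\ell,2}(s_{k-1})\le\tau(s_{k+1})$.

*Step 3: one step of the computation.* Let $2\le k\le T-1$ and $\theta=\tau(s_{k+1})$, so that $\tau(s_k)=\theta+1$. By Step 2, $F(x^k)\ge-\Phi(8\theta+3)\mathbf 1$. Apply Lemma 3 to $\widehat{x^k}$, and then Lemma 7 with $u=8\theta+3$ and $u'=8\theta+5$. We obtain $x'\in[-1,1]^{\mathcal R}$ with
$$x'\ge x^k-\eta\mathbf 1,\qquad u_i[x']<8\theta+5\ \text{ for all }i,\qquad C(x^k)\ge C(x')-\eta .$$

Suppose that a rail $i\in[s_k]_k$ had $x'_i\le H_k-4\eta$. Then $x'_\top\ge x'_i+\eta$, and banks $k-2$ and $k-1$ hold $s_{k-2}$ and $s_{k-1}$ at level $x'_i+3\eta$. Lemma 6 gives $U^+\ge\theta+1$ and $U^-=0$. Hence $u_i[x']\ge-3+8(\theta+1)$, a contradiction.

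It follows that $x'\ge x^{k+1}$, and so
$$C(x^k)\ge C(x^{k+1})-\eta.\tag{16}$$

*Step 4: broadcasting the answer.* We have $x^T_o=H_T$ and $\tau(s_{T+1})=0$. Step 2 therefore gives $F(x^T)\ge-\Phi(\eta)\mathbf 1$. By Lemmas 3 and 7, there is $x'\in[-1,1]^{\mathcal R}$ with
$$x'\ge x^T-\eta\mathbf 1,\qquad u_i[x']<2\eta\ \text{ for all }i,\qquad C(x^T)\ge C(x')-\eta .$$

Call a register $i$ *low* if $x'_i\le H_T-4\eta$. A low register has $x'_o-x'_i\ge3\eta$. By (8), it is not an anchor, and by (9), a low rail must have $U^->0$.

Bank $T-1$ holds $s_{T-1}$ at level $H_T-\eta$, and $\tau(s_T)=\tau(s_{T+1})=0$. By Lemma 6(b), banks $T$ and $T+1$ contain no low rail. In particular, bank $T$ holds $s_T$ at level $H_T-4\eta$. Since $\tau(s_{T+2})=0$, bank $T+2$ contains no low rail either. Thus no register is low, and
$$C(x^T)\ge H_T-5\eta.\tag{17}$$

Combining (14), (16) and (17) gives $c(\xi)\ge1-(5T+4)\eta\ge1-2^{-q}$. ∎

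*Proof of Theorem 1.* Let $o$ be the rail of bank $T-1$ whose literal asserts that the first bit is $1$. Let $\xi$ equal $1$ on $[s_0]_0\cup[s_1]_1\cup\{\top\}$ and $-1$ on the other registers. Let each gate agent start at the value of the register it serves. If the input is accepted, Lemma 8 gives $c(\xi)\ge1-2^{-q}$.

If the input is rejected, then $\bar o\in[s_{T-1}]_{T-1}$. Rename every register $r$ as $\bar r$. The rail now called $i$ is driven by
$$u_{\bar i}(\bar d)=d_{\bar o}+V_i(d)+V_{\bar i}(\bar d),$$
and the anchors are driven by $d_{\bar o}$. So the renamed network has the form (8), (12), with output rail $\bar o$. In the new names, the state $-\xi$ satisfies the hypotheses of Lemma 8. Hence $c(\xi)=-c(-\xi)\le-1+2^{-q}$.

Finally, keep only the agents to which $o$ has a path. They form a strongly connected network whose evolution is unaffected by the deleted agents, so the consensus value is unchanged. ∎

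**Remark 1.** By Lemma 1, the sign of the consensus value is the same for all initial states at distance less than $1-2^{-q}$ from $\xi$.

## IV. How to compute the limit

### A. Polynomial K-topical systems

**Theorem 2 (Polynomial space).** *Given a rational polynomial field $f$ satisfying Assumption 1, a rational $\xi\in[-1,1]^n$ and $q$, one can compute a rational vector within $2^{-q}$ of $x_\xi$ in polynomial space.*

The time horizon we shall need is doubly exponential, so integration with a fixed step is not enough. The next lemma lets the step grow in proportion to the elapsed time.

**Lemma 9.** *Under Assumption 1, every trajectory in $[-1,1]^n$ satisfies $\|\dot x(t)\|\le8n/t$ for $t>0$.*

*Proof.* Fix $t_1>0$. By symmetry it suffices to bound $\mu=\max\dot x(t_1)$, which we may assume positive. For $0<a<\mu$, define
$$D_a(t)=\max_i\ \max_{s\ge t}\ \big[x_i(s)-x_i(t)-a(s-t)\big].$$
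This function takes values in $[0,2]$. It is nonincreasing, by (3).

For $0<t<t_1$, we have $\max\dot x(t)>a$. Hence the maximum is positive and is attained at some $(i,s)$ with $s>t$. With $(i,s)$ fixed, the bracket is a smooth function that touches $D_a$ from below at $t$. Wherever $D_a$ is differentiable, we therefore have $D_a'(t)=a-\dot x_i(t)$ for some $i$. Consequently,
$$\int_0^{t_1}\min_i|a-\dot x_i(t)|\,dt\le\int_0^{t_1}|D_a'(t)|\,dt\le2 .$$

The points of $(0,\mu)$ at distance more than $r$ from $n$ given numbers have measure at least $\mu-2nr$. Hence $\int_0^\mu\min_i|a-\dot x_i(t)|\,da\ge\mu^2/(4n)$ for every $t$. Integrating the displayed inequality over $a$ gives $t_1\mu^2/(4n)\le2\mu$. ∎

The following estimate is classical [14], [15]. We include a proof in our setting.

**Lemma 10.** *Under Assumption 1, for $h>0$ the map $J_h=(I-hf)^{-1}$ is defined on $\mathbb R^n$, is nonexpansive, and preserves $[-1,1]^n$. Moreover,*
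$$\|J_h^N(y)-\varphi(Nh,y)\|\le h\sqrt N\,\|f(y)\| .$$

*Proof.* By (2), $I-hf$ does not decrease distances, so it is injective with closed range. Its Jacobian is strictly diagonally dominant, so its range is also open. Together with $J_h(\mathbf 0)=\mathbf 0$, this proves the first claims.

Let $z^k=J_h^k(y)$ and $v=\|f(y)\|$, which we may assume positive. Put
$$a_k(t)=\max(\varphi(t,y)-z^k),\qquad b_k(t)=v\sqrt{(t-kh)^2+th}.$$
We have $a_0(t)\le vt\le b_0(t)$. Since $y=J_h(y-hf(y))$, we also have $\|z^1-y\|\le hv$, and thus $a_k(0)\le khv=b_k(0)$.

For $k\ge1$, apply (2) at a maximizing index and use $hf(z^k)=z^k-z^{k-1}$. The right derivative of $a_k$ then satisfies $ha_k'\le a_{k-1}-a_k$. On the other hand,
$$h(b_k^2)'=b_{k-1}^2-b_k^2\ge2b_k(b_{k-1}-b_k),$$
so $hb_k'\ge b_{k-1}-b_k$. Induction on $k$ and Gronwall's inequality give $a_k\le b_k$. Take $k=N$ and $t=Nh$, and repeat the argument with signs reversed. ∎

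Divide $[0,2^E]$ into the intervals $[0,1],[1,2],[2,4],\dots,[2^{E-1},2^E]$, and divide each of them into $N$ equal steps. Let $h_1,\dots,h_{N'}$ be the step lengths, where $N'=(E+1)N$.

**Lemma 11.** *Let $\xi\in[-1,1]^n$ and $W\ge\max\{8n,\|f(\xi)\|\}$. If $z^0=\xi$ and $\|z^k-J_{h_k}(z^{k-1})\|\le\delta$ for all $k$, then*
$$\|z^{N'}-\varphi(2^E,\xi)\|\le(E+1)\big(W/\sqrt N+N\delta\big).$$

*Proof.* Each of the $E+1$ intervals $[t,t+Nh]$ satisfies $Nh\|f(x(t))\|\le W$, by Lemma 9 and the choice of $W$. By Lemma 10, $N$ exact steps from $x(t)$ end within $W/\sqrt N$ of $x(t+Nh)$. Since the maps $J_h$ are nonexpansive, the errors at most add. ∎

*Proof of Theorem 2.* Let $\epsilon=2^{-q-2}$, and let $\mathcal M$ be the set of real $\mu$ such that
$$\forall x\in[-1,1]^n\ \exists y\in\mathbb R^n:\quad \|f(x)\|\le\mu\ \Rightarrow\ \big(f(y)=\mathbf 0\text{ and }\|x-y\|\le\epsilon\big).$$
This set is downward closed, and it contains a positive number by compactness. If its supremum is finite, it is a root of a nonzero polynomial in the quantifier-free description given by (R2). The coefficients of that polynomial have at most exponentially many bits.

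By Cauchy's lower bound for nonzero roots, $8n2^{-E}\in\mathcal M$ for $E=2^p$, where $p$ is a suitable fixed polynomial in the input size. By Lemma 9, $\varphi(2^E,\xi)$ is within $\epsilon$ of an equilibrium. The rest of the trajectory stays that close, so $\|\varphi(2^E,\xi)-x_\xi\|\le2\epsilon$.

Apply Lemma 11 with
$$W=\max\{8n,\|f(\xi)\|\},\qquad N=\big\lceil((E+1)W/\epsilon)^2\big\rceil,\qquad \delta=\epsilon/N' .$$
Then $\|z^{N'}-x_\xi\|\le4\epsilon$. The numbers $E$, $N$ and $\delta$ have polynomially many bits, and only the current vector and the counters need to be stored.

It remains to perform one step. Its length is $h=2^j/N$ with $j\le E$. By repeated squaring and multiplication, $h$ is defined by polynomially many equations in auxiliary variables. For rational $z$ and $r$, the statement $(J_h(z))_i\ge r$ is therefore an existential sentence of polynomial size. By (R1), bisection finds a point of $[-1,1]^n$ within $\delta$ of $J_h(z)$, with $O(\log(1/\delta))$ bits per coordinate, in polynomial space. ∎

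Theorems 1 and 2 together give the following.

**Corollary 1.** *CONSENSUS SIGN is PSPACE-complete, even for strongly connected networks.*

### B. Networks with one kind of coupling

If all couplings are linear, $c(\xi)$ is found in polynomial time by linear algebra. Cubic couplings alone do not give PSPACE-hardness either, unless NP = PSPACE.

**Theorem 3 (Cubic networks).** *Restricted to networks in which every coupling is cubic, CONSENSUS SIGN is in NP ∩ coNP.*

*Proof.* Suppose that $\|f(x)\|\le\omega^3$, and put $g_i=\max x-x_i$. For $j\in\mathcal N_i$,
$$-\omega^3\le f_i(x)\le(g_i-g_j)^3+g_i^3,$$
so $g_j\le2g_i+\omega$. Following a path from a maximal agent shows that the globally reachable node is within $2^{n-1}\omega$ of $\max x$. The same holds for $\min x$, so $\max x-\min x\le2^n\omega$.

Take $\omega=2^{-n-3}$ and $E=4n+12$. By Lemma 9, all components of $\varphi(2^E,\xi)$ are within $1/8$ of $c(\xi)$.

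Let $W=16n$, $N=(16(E+1)W)^2$ and $\delta=1/(16N')$. A certificate is a list of rational vectors $z^0=\xi,z^1,\dots,z^{N'}$ such that
$$\|z^k-h_kf(z^k)-z^{k-1}\|\le\delta\qquad(1\le k\le N').$$
It has polynomially many entries and can be checked in polynomial time. One with $O(n)$ bits per entry exists, by successively rounding $J_{h_k}(z^{k-1})$ within the cube, because $h_k\le2^E$ and $f$ is $48$-Lipschitz there.

Any certificate satisfies $\|z^k-J_{h_k}(z^{k-1})\|\le\delta$, since $J_{h_k}$ is nonexpansive. By Lemma 11, it determines $c(\xi)$ within $1/4$, and hence certifies its sign. ∎

## V. Examples of application

### A. Discrete-time multi-agent systems

The discrete-time version of protocol (1) considered in [1], with step size $1/32$, is
$$x(k+1)=g(x(k)),\qquad g(x)=x+f(x)/32.\tag{18}$$
Let $f$ be the field of a linear–cubic network. On the open convex set $\{\max x-\min x<9/4\}$, the Jacobian of $g$ is row-stochastic with positive diagonal. Hence this set is invariant, $g$ is K-topical on it, and (3) holds. By [1, Theorem 1], trajectories converge, so Lemma 1 holds on this set as well.

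**Corollary 2.** *Theorem 1 holds, with the same networks and initial states, for the consensus value of (18).*

*Proof.* It suffices to verify Lemma 2. By (3), $\min f(x(k))$ is nondecreasing. With $k_0=\lfloor32\eta/\epsilon\rfloor$, we have $x(k)\ge y-\eta\mathbf 1$ for $k\le k_0$, and
$$\sum_{k=0}^{k_0}\sum_i\big(f_i(x(k))+\epsilon\big)\le64n+n\epsilon(k_0+1).$$
All terms are nonnegative. For some $k\le k_0$, the inner sum is at most $2n\epsilon/\eta+n\epsilon\le3n\epsilon/\eta$. ∎

### B. Averaged fixed-point iterations

The map $\tilde g=I+f/24$ has a row-stochastic Jacobian on $[-1,1]^n$ and fixes the origin. It is therefore a sup-norm nonexpansive self-map of the cube, and its fixed points form the segment from $-\mathbf 1$ to $\mathbf 1$.

Since $g=\frac14I+\frac34\tilde g$, system (18) is a Krasnoselskii–Mann iteration, whose convergence also follows from Ishikawa's theorem [18]. By Corollary 2, approximating the limit of such an iteration within any fixed error smaller than $1$ is PSPACE-hard. This holds even for cubic polynomial maps whose fixed points are known explicitly.

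## VI. Concluding remarks

K-topical systems share the convergence behavior of linear consensus, but their limits are much harder to predict. Two unweighted couplings and two neighbors per agent already make the consensus value PSPACE-hard to approximate, and this is the exact complexity for polynomial fields satisfying Assumption 1. The construction needs asymmetry as well as both kinds of coupling, since an undirected network with $h_{ij}=h_{ji}$ conserves the average.

The lower bound concerns the worst case and the infinite horizon, and our networks exploit an enormous separation of time scales. We leave open whether purely cubic networks admit a polynomial-time algorithm, and whether Theorem 2 extends to all discrete-time polynomial K-topical systems.

## References

[1] D. Deplano, M. Franceschelli, and A. Giua, "Novel stability conditions for nonlinear monotone systems and consensus in multi-agent networks," *IEEE Trans. Autom. Control*, vol. 68, 2023. Numbering refers to the arXiv preprint.

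[2] F. Bullo, *Lectures on Network Systems*, 2018.

[3] J.-F. Jiang, "Sublinear discrete-time order-preserving dynamical systems," *Math. Proc. Cambridge Philos. Soc.*, vol. 119, 1996.

[4] D. Angeli and E. D. Sontag, "Translation-invariant monotone systems, and a global convergence result for enzymatic futile cycles," *Nonlinear Anal. Real World Appl.*, vol. 9, 2008.

[5] H. Hu and J. Jiang, "Translation-invariant monotone systems, I: Autonomous/periodic case," *Nonlinear Anal. Real World Appl.*, vol. 11, 2010.

[6] Z. Lin, B. Francis, and M. Maggiore, "State agreement for continuous-time coupled nonlinear systems," *SIAM J. Control Optim.*, vol. 46, 2007.

[7] B. Lins, "Convergence of iterates in nonlinear Perron–Frobenius theory," arXiv:2207.14098, 2022.

[8] D. Deplano, S. Grammatico, and M. Franceschelli, "Non-Euclidean enriched contraction theory for monotone operators and monotone dynamical systems," arXiv:2506.17990, 2025.

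[9] J. Cortés, "Distributed algorithms for reaching consensus on general functions," *Automatica*, vol. 44, 2008.

[10] D. Chistikov, G. Lisowski, M. Paterson, and P. Turrini, "Convergence of opinion diffusion is PSPACE-complete," *Proc. AAAI*, 2020. arXiv:1912.09864.

[11] J. Šíma and P. Orponen, "Continuous-time symmetric Hopfield nets are computationally universal," *Neural Comput.*, vol. 15, 2003.

[12] N. Balaji, S. Kiefer, P. Novotný, G. A. Pérez, and M. Shirmohammadi, "On the complexity of value iteration," *Proc. ICALP*, 2019. arXiv:1807.04920.

[13] P. W. Goldberg, C. H. Papadimitriou, and R. Savani, "The complexity of the homotopy method, equilibrium selection, and Lemke–Howson solutions," *ACM Trans. Econ. Comput.*, vol. 1, 2013.

[14] M. G. Crandall and T. M. Liggett, "Generation of semi-groups of nonlinear transformations on general Banach spaces," *Amer. J. Math.*, vol. 93, 1971.

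[15] Y. Kobayashi, "Difference approximation of Cauchy problems for quasi-dissipative operators and generation of nonlinear semigroups," *J. Math. Soc. Japan*, vol. 27, 1975.

[16] J. Canny, "Some algebraic and geometric computations in PSPACE," *Proc. STOC*, 1988.

[17] S. Basu, R. Pollack, and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer, 2006.

[18] S. Ishikawa, "Fixed points and iteration of a nonexpansive mapping in a Banach space," *Proc. Amer. Math. Soc.*, vol. 59, 1976.
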